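# The Exact Cost of Drawing the Pattern-Oriented Design Under Weak Signals and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Pattern-oriented-sampling imitates an oracle that draws sensor locations from a density proportional to the squared signal. This article asks how many noisy measurements are needed to reproduce the joint law of the oracle's $m$ locations. We find the asymptotic constant for weak signals of known scale, independent Gaussian errors, and any density proportional to a smooth positive function of the signal, such as its square plus a floor. When the signal has Hölder smoothness $\beta\le d/4$ in dimension $d$, or when a sufficiently high polynomial accuracy is required, the constant is the explicit value of an optimal stopping problem. It depends on the curvature of the sampling rule and generally exceeds the Fisher information bound. Smoother signals at lower accuracy attain that bound. For the squared rule with a signal bounded away from zero, the two constants are about 4.33 and exactly 4. For clustered signals and a small floor, their ratio can be arbitrarily large. Drawing independently from an estimated density attains no finite constant for any nondegenerate rule.

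**KEYWORDS:** Bernoulli factory; Comparison of experiments; Optimal sampling; Optimal stopping; Oracle design; Sequential design

## 1. Introduction

### 1.1. Motivation and Model

Ren, Zou, Chen, and Li (2022) monitor a spatial mean function $\mu$ with $m$ sensors and recommend drawing the locations from a density proportional to $\mu^2$. Since $\mu$ is unknown, their pattern-oriented-sampling (POS) draws from a kernel estimate of this density, kept above a floor. Their benchmark is oracle sampling, which uses the true density, and they compare the two through the power of one test.

We ask about the design itself. *How many measurements does it take to produce $m$ locations that have the oracle's joint law?* Such a design behaves like the oracle in every analysis of fresh data collected on it, whatever statistic is used.

Let $\Gamma=[0,1]^d$. Under the local alternative $\mu=\delta_m l$, a measurement at a chosen site $\mathbf s_i\in\Gamma$ returns
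$$X_i=\delta_m l(\mathbf s_i)+\varepsilon_i. \tag{1}$$
Sites may be chosen sequentially and measured repeatedly. The oracle draws $m$ independent points from
$$f_l=g(l)/G(l),\qquad G(l)=\int_\Gamma g\{l(\mathbf s)\}\,d\mathbf s, \tag{2}$$
where $g$ is a known function. The pattern-oriented choice is $g(x)=x^2$, or $g(x)=\zeta+x^2$ with a floor $\zeta>0$.

### 1.2. Challenges and Connections to Existing Works

Consistent estimation of $f_l$ is not enough, because $m$ points reveal errors of order $m^{-1/2}$ in their density. Recent work on adaptive monitoring, such as Liu et al. (2026) and Doss and Zhu (2026), concerns the detection of the change. The closest results come from two other areas.

The first is asymptotic equivalence. For $d=1$, smoothness above $1/2$ and densities bounded below, a sample from $f$ is equivalent to white noise with drift $2\sqrt f$ (Nussbaum 1996), and hence to a regression experiment (Brown and Low 1996). For $f\propto\mu^2$ and error variance $\sigma^2$, this suggests a cost of $4\sigma^2/\int\mu^2$ measurements per location. These equivalences break down at smoothness $1/2$ (Brown and Zhang 1998; Ray and Schmidt-Hieber 2018). They do not say what the cost becomes for rougher signals, or what sequential measurement can recover.

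The second is the theory of Bernoulli factories, which turn coins of unknown bias into coins whose bias is a given function of it (Keane and O'Brien 1994; Nacu and Peres 2005). Dughmi et al. (2017) use factories to sample from weights observed with noise. Huber (2016) and Mendo (2019) obtain costs that are optimal up to constant factors for particular functions, and Mendo proves a general lower bound of Cramér–Rao type. We show when the analogous bound fails to be sharp in our problem, and find the constant that replaces it.

Several of our tools have earlier sources. Second derivatives in information bounds go back to Bhattacharyya (1946), and integration by parts against a prior is the van Trees method (Gill and Levit 1995). Square-root boundaries were studied by Breiman (1967) and Shepp (1967), and used for sharp martingale inequalities by Davis (1976). We use Poisson thinning (Lewis and Shedler 1979). One correction step is related to the signed-kernel rejection method of Lou, Bresler, and Pananjady (2024), who also show that plug-in conversion can be poor.

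### 1.3. Our Contribution

Under the assumptions of Section 2.1, we identify the cost of the oracle design when smoothness is too low to help at the required accuracy. The constant is explicit, and the lower bound covers all sequential procedures.

In this regime a procedure must reproduce the value, slope and curvature of $g$ separately at almost every site. Higher derivatives can be corrected at negligible cost. Fisher information accounts only for the value and slope, and the curvature has a further price.

To delimit this regime, we show that the Fisher bound is attained on the other side of a line in the plane of smoothness and accuracy. We also show that a floor is necessary for clustered signals, and that estimating the density and then drawing from it is inefficient by an unbounded factor.

### 1.4. Organization

Section 2 states the results and Section 3 describes the sampler. Section 4 evaluates the constants, and Section 5 lists what remains open. All proofs are in the Appendix.

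*Notations.* We write $x_+=\max(x,0)$, TV for total variation distance, and $\|Y\|_\alpha=(\mathbb E|Y|^\alpha)^{1/\alpha}$. The Hölder norm $\|l\|_{C^\beta}$ includes the supremum norms of all derivatives of order less than $\beta$. The letter $B$ denotes standard Brownian motion, and $C$ is a constant that may change from line to line.

## 2. The Price of the Oracle Design

### 2.1. Samplers and Their Cost

**Assumption 1 (Errors).** The $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables. Both $\sigma$ and $\delta_m>0$ are known, and $\tau_m=\delta_m^2/\sigma^2\to0$.

**Assumption 2 (Patterns).** The function $l$ belongs to the known class $\mathcal H=\{l:\Gamma\to\mathcal I,\ \|l\|_{C^\beta}\le R\}$, where $\beta>0$ and $\mathcal I$ is a compact interval.

**Assumption 3 (Sampling rule).** The function $g$ does not depend on $m$, and is positive and infinitely differentiable near $\mathcal I$.

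*Remark 1.* No rate is imposed on $\delta_m$. Assumption 3 covers $\zeta+x^2$ on any interval and $x^2$ on intervals that exclude zero. Our floor is additive and fixed on the scale of $l$, whereas Ren et al. (2022) truncate the squared estimate from below.

A *sampler* chooses sites sequentially, may randomize, stops after $N$ measurements, and outputs $m$ points with joint law $\mathbb Q_l$. Its error and cost are
$$\mathrm{err}_m=\sup_{l\in\mathcal H}\mathrm{TV}(\mathbb Q_l,f_l^{\otimes m}),\qquad \mathrm{cost}_m(l)=\tau_m\mathbb E_lN/m .$$
Call $l_0\in\mathcal H$ *interior* if $\|l_0\|_{C^\beta}<R$ and its range lies in the interior of $\mathcal I$. For $\rho>0$, define the local cost
$$\mathrm{cost}_m(l_0,\rho)=\sup\{\mathrm{cost}_m(l):l\in\mathcal H,\ \|l-l_0\|_\infty\le\rho\}.$$

For $A\ge0$, we call $\mathcal P(\cdot)$ the *price at accuracy $A$* if both of the following hold.

1. Some sequence of samplers has $\mathrm{err}_m=o(m^{-A})$ and $\mathrm{cost}_m(l)\le\mathcal P(l)+o(1)$ uniformly on $\mathcal H$.
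2. Every sequence with $\mathrm{err}_m=o(m^{-A})$ has $\liminf_m\mathrm{cost}_m(l_0,\rho)\ge\mathcal P(l_0)$ for all interior $l_0$ and all $\rho>0$.

Thus $A=0$ asks only that the error vanish.

### 2.2. The Exact Constant

The function $ze^{-z^2/2}$ increases on $(0,1)$ and decreases on $(1,\infty)$. For positive $z\ne1$, let $\bar z$ be the other point at which it takes the same value. Put
$$\gamma(z)=ze^{-z^2/2}\int_z^{\bar z}e^{x^2/2}\,dx ,$$
so that $\gamma(\bar z)=-\gamma(z)$. For $u>0$ and real $v,w$, define
$$\mathcal C(u,v,w)=\sup_{z>0,\ z\ne1}\ \gamma(z)\left\{\frac{z^2}{1-z^2}\,\frac{v^2}{u}+w\right\}. \tag{3}$$

**Theorem 1.** Suppose Assumptions 1–3 hold and $A\ge0$. If $\beta\le d/4$, or if $A>2\beta/d-1/2$, the price at accuracy $A$ is
$$\mathcal P_*(l)=\frac1{G(l)}\int_\Gamma\mathcal C\{g(l),g'(l),g''(l)\}\,d\mathbf s .$$

The optimal number of measurements is therefore $m\sigma^2\{\mathcal P_*(l)+o(1)\}/\delta_m^2$. The constant involves neither $\beta$ nor $A$, so within this regime any further polynomial gain in accuracy is free to first order. The next result shows that the regime cannot be enlarged, except possibly on its boundary.

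**Theorem 2.** Suppose Assumptions 1–3 hold. If $0\le A<2\beta/d-1/2$, the price at accuracy $A$ is the Fisher information value
$$\mathcal P_{\mathrm F}(l)=\frac1{G(l)}\int_\Gamma\frac{g'(l)^2}{g(l)}\,d\mathbf s .$$

For $A=0$, the two theorems cover every $\beta>0$. The following proposition compares their constants.

**Proposition 1.** The function $\mathcal C$ is finite, convex and continuous on $\{u>0\}$. It satisfies $\mathcal C(u,v,w)\ge v^2/u$, with equality if and only if $3uw=2v^2$. Moreover, $\mathcal C(u,0,w)=\gamma^*|w|$, where $\gamma^*=\max_z\gamma(z)$.

**Corollary 1.** Let $c^*=\mathcal C(1,2,2)$. Then $c^*>4$, and the following hold.

(i) If $g(x)=x^2$ and $0\notin\mathcal I$, then $\mathcal P_*(l)=c^*/\int l^2$ and $\mathcal P_{\mathrm F}(l)=4/\int l^2$.

(ii) If $g(x)=\zeta+x^2$ and $\Omega=\{l\ne0\}$ is nonempty, then as $\zeta\downarrow0$,
$$\mathcal P_*(l)\to\frac{c^*|\Omega|+2\gamma^*(1-|\Omega|)}{\int l^2},\qquad \mathcal P_{\mathrm F}(l)\to\frac{4|\Omega|}{\int l^2}.$$

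In part (ii), the region with no signal contributes nothing to the Fisher price, because $g'(0)=0$. It does contribute to $\mathcal P_*$, because $g''(0)=2$. The ratio of the two limits is of order $1/|\Omega|$ for a small cluster.

Call a sampler *plug-in* if it computes a density $\hat f$ from its measurements and then draws its $m$ points independently from $\hat f$. POS has this form.

**Proposition 2.** Suppose Assumptions 1 and 2 hold, $l_0$ is interior, and $\rho>0$.

(i) If Assumption 3 holds and $\mathcal P_{\mathrm F}(l_0)>0$, plug-in samplers with $\mathrm{err}_m\to0$ have $\mathrm{cost}_m(l_0,\rho)\to\infty$.

(ii) If $g(x)=x^2$ and $l_0\not\equiv0$ vanishes on a nonempty open set, all samplers whose error tends to zero uniformly near $l_0$ have $\mathrm{cost}_m(l_0,\rho)\to\infty$.

*Remark 2.* These statements concern the whole law of the design. They are compatible with a plug-in design matching the oracle's power for a particular test.

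## 3. Sampling by Sequential Thinning

### 3.1. The Procedure

The variable $\delta_mX_i/\sigma^2$ has law $\mathcal N\{\tau_ml(\mathbf s_i),\tau_m\}$. By joining partial sums with simulated Brownian bridges, repeated measurements at $\mathbf s$ let us *watch* a Brownian motion with drift $l(\mathbf s)$. Watching until a stopping time $T$ takes at most $T/\tau_m+1$ measurements.

A *rule* consists of a bounded stopping time $T$ and an acceptance event $E$ determined by the path up to $T$. Under drift $x$, its acceptance probability is the entire function
$$F(x)=\mathbb E\{\mathbb I_E\exp(xB_T-x^2T/2)\}.$$
Its *jet* is
$$\{F(0),F'(0),F''(0)\}=\mathbb E\{\mathbb I_E\,(1,\ B_T,\ B_T^2-T)\},$$
and its *duration* is $\mathbb ET$.

A *mixture* is a finite list of rules with nonnegative weights, which need not sum to one. Its acceptance function, jet and duration are the corresponding weighted sums. Lemma A.2 shows that $\mathcal C(u,v,w)$ is the infimum of the durations of mixtures with jet $(u,v,w)$. The stopping times that determine this value continue while a shifted standardized sum stays between $z$ and $\bar z$.

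**Algorithm 1.** (*Drawing the oracle design, with a small slack $\eta>0$*)

- **Step 1.** Obtain a piecewise constant pilot estimate $\xi$ of $l$ in watching time $o(m)$. Set $\Lambda=(1+\eta)m/G(\xi)$.
- **Step 2.** On each piece, choose a mixture of nearly minimal duration with jet $\{g(\xi)-\eta,g'(\xi),g''(\xi)\}$. For each of its rules, scatter Poisson candidates with intensity $\Lambda$ times the weight. At each candidate, apply the rule to the watched path minus $\xi t$, and keep the site if it is accepted.
- **Step 3.** Add an independent Poisson process that supplies the missing constant $\eta$ and the missing Taylor terms of degree three and higher.
- **Step 4.** Output $m$ of the resulting points, chosen at random and in random order. If there are too few, output arbitrary points.

Step 3 is cheap for the following reason. Watching a fraction $\eta'$ of the sites for a long time $t$ costs about $\eta't$ and can adjust the $j$th derivative by about $\eta't^{j/2}$. The adjustment outgrows the cost exactly when $j\ge3$.

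### 3.2. Extension to Smooth Patterns

For Theorem 2, Step 2 uses the cheapest curvature, $w=2v^2/(3u)$. This leaves an error proportional to $(l-\xi)^2$, which we correct by sharing measurements among neighboring sites. Sharing misses the variation of $l$ at distances of about $m^{-1/d}$. The resulting error in intensity is about $m^{-2\beta/d}$, and the error in the joint law is about $m^{1/2-2\beta/d}$. This is the boundary between the two theorems.

## 4. Numerical Study

For $g(x)=\zeta+x^2$, the integrands in both prices depend only on $r=x^2/(\zeta+x^2)$. Table 1 gives rounded numerical evaluations of (3). No proof relies on them.

**Table 1.** The two integrands for the pattern-oriented rule.

| $r$ | 0 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|
| $g'^2/g$ | 0 | 1 | 2 | 3 | 4 |
| $\mathcal C(g,g',g'')$ | 2.50 | 2.54 | 2.61 | 3 | 4.33 |

Thus $\gamma^*\approx1.25$, attained near $z=0.16$, and $c^*\approx4.33$, attained near $z=1.48$. For a cluster occupying a tenth of the domain, the numerators in Corollary 1(ii) are about $2.68$ and exactly $0.4$. The Fisher bound then understates $\mathcal P_*$ by a factor of about $6.7$.

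## 5. Concluding Remarks

The oracle design can be reproduced at a cost linear in $m$ on the scale $\sigma^2/\delta_m^2$, for every positive smoothness. At low smoothness or high accuracy, the constant is set by the first two derivatives of the sampling rule through (3).

We have not settled the boundary case $A=2\beta/d-1/2>0$. For samplers with exactly zero error, Theorem 1 gives only a lower bound. Hard floors and non-Gaussian or dependent errors are outside our assumptions. The samplers are asymptotic constructions, and we make no claim about their performance at moderate $m$.

## Appendix: Proofs

We begin with three lemmas. Let $\mathcal K$ be the set of triples $(a,b,c)$ such that
$$\mathbb E\{a+bB_T+c(B_T^2-T)\}_+\le\mathbb ET \tag{A.1}$$
for all bounded stopping times, in any filtration for which $B$ is a Brownian motion. Define $\mathcal K'\supseteq\mathcal K$ in the same way using only the natural filtration. Both sets are convex.

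**Lemma A.1.** For $u>0$, the supremum of $au+bv+cw$ over either $\mathcal K$ or $\mathcal K'$ equals $\mathcal C(u,v,w)$. The function $\gamma$ attains its maximum.

*Proof.* **A verification function.** Put
$$D(z)=\int_0^ze^{x^2/2}dx,\qquad h_1(z)=z^2-1,\qquad h_2(z)=h_1(z)D(z)-ze^{z^2/2}.$$
Then $h_2'=2zD-2e^{z^2/2}$ and $h_2''=2D$. With $z=y/\sqrt t$,
$$(\partial_t+\tfrac12\partial_y^2)\{t\phi(z)\}=\tfrac12(\phi''-z\phi'+2\phi).$$
The right side is zero for $\phi=h_1,h_2$, and one for $\phi=1$. Let $\lambda(x)=xe^{-x^2/2}$ and
$$\phi_x=1+\{1-\lambda(x)D(x)\}h_1+\lambda(x)h_2 .$$
Substitution gives
$$\phi_x(x)=\phi_x'(x)=0,\qquad \phi_x''(z)=2+2\lambda(x)\{D(z)-D(x)\},\qquad \phi_x-\phi_{\bar x}=\gamma(x)h_1 .$$

Fix $x\in(0,1)$. By convexity, $\phi_x>0$ on $(x,\bar x]$. The function $\phi_{\bar x}$ is positive at $1$ and has a double zero at $\bar x$. Its second derivative is increasing and is positive at $\bar x$. Hence $\phi_{\bar x}>0$ on $[1,\bar x)$.

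Let $\phi$ equal $0$ on $[0,x]$, $\phi_x$ on $[x,\bar x]$, and $\gamma(x)h_1$ beyond. For $t>0$, put
$$W(y,t)=t\phi(|y|/\sqrt t),\qquad \Theta(y,t)=W(y,t)-\gamma(x)(y^2-t)_+ .$$
Then $\Theta$ is positive on $\mathcal S_x=\{x<|y|/\sqrt t<\bar x\}$ and zero elsewhere. The function $W$ is $C^1$, has locally bounded piecewise continuous second derivatives, and satisfies $(\partial_t+\frac12\partial_y^2)W=\mathbb I_{\mathcal S_x}$ off the boundary curves.

Write $P_T=\pm\gamma(x)\{(y+B_T)^2-t-T\}$. For bounded $T$, Itô's formula gives
$$\mathbb E(P_T)_+-\mathbb ET\le(P_0)_++\Theta(y,t)-\mathbb E\Theta(y+B_T,t+T), \tag{A.2}$$
with equality if the path stays in $\mathcal S_x$ before $T$. The case of the minus sign follows from that of the plus sign because $\mathbb EP_T=P_0$.

**Lower bound on the supremum.** Given $z\ne1$, take $x=\min(z,\bar z)$ and $|y|=z\sqrt t$, and choose the sign so that $\pm\gamma(x)=\gamma(z)$. Then $P_0<0$ and $\Theta(y,t)=0$, so (A.2) shows that
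$$\gamma(z)\big((z^2-1)t,\ \pm2z\sqrt t,\ 1\big)\in\mathcal K . \tag{A.3}$$
Optimizing $au+bv+cw$ over $t>0$ and the sign gives the expression in (3).

**Exit times.** The ratio $q=h_2/h_1$ has derivative $2e^{z^2/2}/h_1^2$. It increases from $0$ to $\infty$ on $(0,1)$, and from $-\infty$ to $\infty$ on $(1,\infty)$. So $q(x)-q(\bar x)$ increases on $(0,1)$ and has a unique zero $x^*$.

For $x\in[x^*,1)$, let
$$h=\tfrac12\{q(x)+q(\bar x)\}h_1-h_2 .$$
If $x>x^*$, then $h$ is positive on $[x,\bar x]$. If $x=x^*$, it is positive inside this interval and has simple zeros at the ends. In both cases $\Theta(y,t)\le Ct\,h(|y|/\sqrt t)$ on $\mathcal S_x$.

Start at $(y,t)\in\mathcal S_x$, let $S$ be the exit time, and take $T=\min(S,n)$. By optional stopping,
$$\mathbb E\big\{(t+T)\,h\big(|y+B_T|/\sqrt{t+T}\big)\big\}=t\,h(|y|/\sqrt t). \tag{A.4}$$

If $x>x^*$, then (A.4) gives $\mathbb ES<\infty$. The last expectation in (A.2) is at most $C(t+n)\Pr(S>n)\to0$. Hence
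$$\mathbb E(P_T)_+>\mathbb ET\quad\text{for large }n. \tag{A.5}$$

If $x=x^*$, then (A.4) bounds the last expectation in (A.2) by a constant. It also bounds $(t+n)\Pr(S>n)$ away from zero. Hence $\mathbb ET\to\infty$ and $\mathbb E(P_T)_+\ge\mathbb ET-C$. Since $\mathbb E|B_T|\le(\mathbb ET)^{1/2}$, the constant and linear terms are negligible, and
$$\gamma(x^*)\,\mathbb E\{\pm(B_T^2-T)\}_+\ge\{1-o(1)\}\mathbb ET .$$
It follows that $|c|\le\gamma(x^*)$ on $\mathcal K'$. By (A.3), $\gamma(x^*)=\max\gamma=\gamma^*$.

**Upper bound on the supremum.** Take $(a,b,c)\in\mathcal K'$ with $0<|c|<\gamma^*$. The choice $T=0$ shows that $a\le0$. Since $\gamma(x)\to0$ as $x\uparrow1$, there are $x\in(x^*,1)$ and $z\in\{x,\bar x\}$ with $\gamma(z)=c$. Set $y=b/(2c)$ and $t=y^2-a/c$, so that the polynomial in (A.1) is $P_T$.

Suppose $b^2>4|a|cz^2/(1-z^2)$. If $z<1$, this and $a\le0$ give $z^2t<y^2\le t$. If $z>1$, they give $t\le y^2<z^2t$. In both cases $t>0$ and $(y,t)\in\mathcal S_x$, so (A.5) contradicts (A.1). Therefore
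$$au+bv\le-|a|u+2|v|\left(\frac{|a|cz^2}{1-z^2}\right)^{1/2}\le\frac{cz^2}{1-z^2}\,\frac{v^2}{u},$$
and $au+bv+cw\le\mathcal C(u,v,w)$. By convexity, every point of $\mathcal K'$ is a limit of points of $\mathcal K'$ with $0<|c|<\gamma^*$. □

**Proof of Proposition 1 and Corollary 1.** For $z=1-e$, Taylor expansion gives $\bar z=1+e+e^2/3+O(e^3)$ and $\gamma(z)=2e+e^2/3+O(e^3)$. The expression in (3) is then
$$v^2/u+2e\{w-2v^2/(3u)\}+O(e^2).$$
Since $e$ may have either sign, $\mathcal C\ge v^2/u$, strictly unless $3uw=2v^2$. This expansion and $|\gamma|\le\gamma^*$ show that $\mathcal C$ is finite. It is convex by Lemma A.1, and hence continuous. The formula for $v=0$ is immediate.

For the equality case, let $S$ be the exit time of $B$ from $(-e,r)$, where $e,r>0$. Then
$$\mathbb ES=re,\qquad \Pr(B_S=r)=\frac e{r+e},\qquad \mathbb E(S\mid B_S=r)=\frac{r^2+2re}3 .$$
Inequality (A.1) extends to $S$ by dominated convergence. Restrict it to $\{B_S=r\}$ and let $e\downarrow0$ to get $a+br+\frac23cr^2\le r^2$ on $\mathcal K$. By symmetry and continuity this holds for every real $r$. Taking $r=v/u$ and multiplying by $u$ gives $\mathcal C\{u,v,2v^2/(3u)\}\le v^2/u$.

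Finally, $\mathcal C(\zeta+x^2,2x,2)=\mathcal C(1,2\sqrt r,2)$ with $r=x^2/(\zeta+x^2)$. The corollary follows by bounded convergence. □

**Lemma A.2.** For $u>0$, $\mathcal C(u,v,w)$ is the infimum of the durations of mixtures with jet $(u,v,w)$. On a compact subset of $\{u>0\}$, it can be approached within any $\eta>0$ using one finite list of rules and bounded weights.

*Proof.* The infimum $\mathcal C_0$ is nonnegative, convex and positively homogeneous.

Consider the rules with $T=t$ and events $\{B_t>2\sqrt t\}$, $\{B_t<-2\sqrt t\}$ and $\{|B_t|<\sqrt t\}$. The last two coordinates of their jets positively span $\mathbb R^2$, and the three coordinates scale as $(1,\sqrt t,t)$. For large $t$, they therefore produce any $(v,w)$ with an arbitrarily small first coordinate. Immediate acceptance supplies the rest of $u$. So $\mathcal C_0$ is finite on $\{u>0\}$.

On this open set, $\mathcal C_0$ is the supremum of its linear minorants. Optimizing over the acceptance event shows that these minorants are exactly the elements of $\mathcal K'$. Thus $\mathcal C_0=\mathcal C$ by Lemma A.1.

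For the last claim, cover the compact set by finitely many small simplices in $\{u>0\}$. Choose nearly optimal mixtures at their vertices and take convex combinations. □

From now on fix $Q=2A+4\beta/d+3$.

**Lemma A.3.** Let $F$ be analytic and bounded by $C$ on the complex ball $\{|\theta|\le\varrho\}$ of fixed dimension, real at real arguments, with $F(0)=1/2$. Suppose we can obtain independent unbiased estimators of a real vector $\theta$ with $\|\hat\theta\|_\alpha\le C_\alpha\varrho m^{-\nu}$ for all $\alpha\ge1$, where $\nu>0$ is fixed. Then a bounded number of these estimators yields a coin with success probability $F(\theta)+O(m^{-Q})$.

*Proof.* We have $|\theta|\le C_1\varrho m^{-\nu}$. By Cauchy's estimates, the Taylor polynomial of degree $\lceil Q/\nu\rceil$ approximates $F(\theta)$ within $O(m^{-Q})$. Estimate each monomial by a product of coordinates of distinct estimators. The result $\hat F$ is unbiased for the polynomial, and $\|\hat F-1/2\|_\alpha=O(m^{-\nu})$.

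Clipping $\hat F$ to $[0,1]$ changes its mean by at most $2^{\alpha-1}\mathbb E|\hat F-1/2|^\alpha=O(m^{-\alpha\nu})$. Take $\alpha$ large and use the clipped value as the success probability. □

**Proof of Theorem 1: upper bound.** Fix $0<\eta<\min_{\mathcal I}g/4$ and put $\kappa=\min(\beta,1)/(5d)$. All bounds are uniform on $\mathcal H$.

Divide $\Gamma$ into $\lceil m^{1/(4d)}\rceil^d$ equal cubes and watch each center for time $m^{1/2}$. On each cube, let $\xi$ be the estimated drift projected onto $\mathcal I$. This takes time $O(m^{3/4})$. Outside an event of probability $O(m^{-Q})$, the difference $\Delta=l-\xi$ satisfies $\|\Delta\|_\infty\le m^{-\kappa}$. Condition on such a pilot.

Use Lemma A.2 in Step 2 of Algorithm 1. The retained points form a Poisson process with intensity $\Lambda F(\Delta)$, where $F$ is the acceptance function of the mixture. For $J=\lceil Q/\kappa\rceil$, Taylor's theorem gives
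$$g(l)-F(\Delta)=\eta+\sum_{j=3}^Jr_j\Delta^j+O(m^{-Q}). \tag{A.6}$$
The $r_j$ are known, bounded, and constant on each cube.

For Step 3, let $\eta_m=m^{-5\kappa/2}$. Add Poisson points of intensity $\Lambda(\eta-\eta_m)$ without measuring them. Also scatter candidates of intensity $2\Lambda\eta_m$, and keep each with probability
$$\frac12+\frac1{2\eta_m}\sum_{j=3}^Jr_j\Delta(\mathbf s)^j+O(m^{-Q}).$$
Lemma A.3 provides this coin with $\varrho=\eta_m^{1/3}$ and $\nu=\kappa/6$, because a watch of length $m^{2\kappa}$ gives an unbiased estimator of $\Delta(\mathbf s)$ with all norms $O(m^{-\kappa})$. The expected time used is $O(m\eta_mm^{2\kappa})=o(m)$.

The union of all the points is Poisson with intensity $\Lambda\{g(l)+O(m^{-Q})\}$. It is within $O(m^{1-Q})$ in total variation of the Poisson process with intensity $\Lambda g(l)$. That process has at least $m$ points except with exponentially small probability, and given their number its points are independent with density $f_l$. Thus $\mathrm{err}_m=O(m^{1-Q})=o(m^{-A})$.

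The mean length of each rule is continuous in the drift. The expected watching time is therefore at most
$$\Lambda\int_\Gamma\big[\mathcal C\{g(\xi)-\eta,g'(\xi),g''(\xi)\}+\eta\big]d\mathbf s+o(m).$$
After an inaccurate pilot it is still $O(m)$. The expected number of watches is $O(m)$, so rounding to whole measurements adds $O(\tau_m)=o(1)$ to the cost. Let $\eta\downarrow0$ sufficiently slowly and use the continuity of $\mathcal C$. □

**Proof of Theorem 2: upper bound.** In Step 2 use the jet $\{u,v,2v^2/(3u)\}$, with $u=g(\xi)-3\eta$ and $v=g'(\xi)$. By Proposition 1, its duration can be made at most $v^2/u+\eta$. The right side of (A.6) acquires the extra term $2\eta+r_2\Delta^2$. It remains to simulate a Poisson process with intensity $\Lambda(2\eta+r_2\Delta^2)$.

Let $k=m^\epsilon$, where $0<\epsilon\le\kappa/2$ is small. Subdivide the pilot cubes into cubic cells with volume of order $k/m$. On a cell, let $\varphi$ be a basis of the polynomials of degree less than $\beta$, orthonormal under the uniform distribution. It is uniformly bounded.

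Write $\Delta=\Delta_0+\Delta_1$, where $\Delta_0=\theta^\top\varphi$ is the orthogonal projection. Then
$$|\theta|\le m^{-\kappa},\qquad \|\Delta_1\|_\infty=O(b_m),\qquad b_m=(k/m)^{\beta/d},$$
and $kb_m\to0$ for small $\epsilon$.

A fresh watch of unit length gives $Y(\mathbf s)\sim\mathcal N\{\Delta(\mathbf s),1\}$. Averaging $\varphi(U)Y(U)$ over $\lceil k^{0.9}\rceil$ uniform sites $U$ in the cell gives an unbiased $\hat\theta$ with all norms $O(k^{-0.45})$. We simulate two independent processes on each cell.

*The intensity $\Lambda(\eta+r_2\Delta_0^2)$.* Let $\Pi$ be the Poisson law with intensity $\Lambda\eta$ on the cell. The density of the target with respect to $\Pi$, at a configuration $\{\mathbf s_i\}$, is
$$\mathcal R(\theta)=\exp\Big(-\Lambda r_2\int\Delta_0^2\Big)\prod_i\{1+r_2\Delta_0^2(\mathbf s_i)/\eta\}.$$
Call a configuration *typical* if it has at most $Ck$ points and
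$$\Big\|\sum_i\varphi\varphi^\top(\mathbf s_i)-\Lambda\eta\int\varphi\varphi^\top\Big\|\le k^{2/3}.$$
By Bernstein's inequality, atypical configurations have probability $O(m^{-Q})$ under both $\Pi$ and the target. For a typical configuration and complex $|\theta|\le k^{-1/3}$,
$$\log\mathcal R(\theta)=O(k^{2/3}|\theta|^2+k|\theta|^4)=O(1).$$
Lemma A.3 therefore gives a coin with success probability $\mathcal R(\theta)/2+O(m^{-Q})$.

Draw a configuration from $\Pi$, and accept it if it is typical and this coin succeeds. Repeat with fresh data for at most $\lceil\log^2m\rceil$ attempts. The output is within $O(m^{-Q})$ of the target in total variation, and the time used is $o(k)$.

*The intensity $\Lambda\eta(1+\chi)$, where $\chi=r_2(2\Delta_0\Delta_1+\Delta_1^2)/\eta$.* Compute one new $\hat\theta$, replace it by zero if $|\hat\theta|>k^{-0.4}$, and put $\hat\Delta_0=\hat\theta^\top\varphi$. The truncation introduces a bias of $O(m^{-Q})$. Scatter candidates of intensity $2\Lambda\eta$. Keep a candidate $\mathbf s$ with probability
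$$\frac12+\frac{r_2}\eta\hat\Delta_0(\mathbf s)\{Y(\mathbf s)-\varphi(\mathbf s)^\top\varphi(U)Y(U)\},$$
clipped to $[0,1]$, using a fresh uniform $U$ each time.

The term in braces has mean $\Delta_1(\mathbf s)$ and bounded moments. Given $\hat\theta$, the retained process is thus Poisson with intensity $\Lambda\eta(1+\hat\chi)$, where $\hat\chi=2r_2\hat\Delta_0\Delta_1/\eta+O(m^{-Q})$. Both $\chi$ and $\hat\chi$ are $O(b_m)$, and $\|\mathbb E\hat\chi-\chi\|_\infty=O(b_m^2)$.

On configurations with at most $Ck$ points, the target has density
$$1+\sum_i\chi(\mathbf s_i)-\Lambda\eta\int\chi+O(k^2b_m^2)$$
with respect to $\Pi$. The same expansion holds with $\hat\chi$. After averaging over $\hat\theta$, the two densities are both $1+o(1)$ and differ by $O(k^2b_m^2)$. Larger configurations have probability $O(m^{-Q})$ under both laws. The squared Hellinger distance is therefore $O(k^4b_m^4)$ per cell.

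Given the pilot, the $O(m/k)$ cells are independent. Summing squared Hellinger distances bounds the total variation error by
$$O(m^{1/2}k^{3/2}b_m^2)=O\big(m^{1/2-2\beta/d}\,k^{3/2+2\beta/d}\big),$$
which is $o(m^{-A})$ for small $\epsilon$. The two corrections take expected time $4\Lambda\eta+o(m)$. The proof finishes as for Theorem 1. □

**A prior for the lower bounds.** Fix an interior $l_0$ and $\rho>0$. It suffices to consider subsequences on which $\mathrm{cost}_m(l_0,\rho)$ is bounded. By Markov's inequality, stopping after a large deterministic number of measurements changes the error on this neighborhood by $o(m^{-A})$ and does not increase the cost. So we may assume that $N$ is bounded for each $m$. Below, $\mathrm{err}_m$ refers to this neighborhood.

Divide $\Gamma$ into cubes $I_1,\ldots,I_{n^d}$ of side $1/n$. Take a smooth $\psi$ with compact support in $(0,1)^d$ and $0\le\psi\le1$, and let $\psi_j$ be its copy on $I_j$. Put
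$$l_\theta=l_0+\sum_j\theta_j\psi_j ,$$
where the $\theta_j$ are independent with density $\pi(x)\propto\exp\{-1/(1-x^2/\omega^2)\}$ on $(-\omega,\omega)$. If $\omega\to0$ and $\omega\le c_0n^{-\beta}$ for a small constant $c_0$, all $l_\theta$ eventually lie in the neighborhood. Expectations below include the prior, so $\tau_m\mathbb EN\le m\,\mathrm{cost}_m(l_0,\rho)$.

Let $\mathcal F$ be generated by the sampler's measurements and random choices. Each measurement involves at most one $\theta_j$. The likelihood therefore factorizes, and the $\theta_j$ are independent given $\mathcal F$.

The first two derivatives of the log-likelihood in $\theta_j$ are $M_j$ and $-V_j$, where
$$M_j=\sqrt{\tau_m}\sum_{i\le N}\psi_j(\mathbf s_i)\varepsilon_i/\sigma,\qquad V_j=\tau_m\sum_{i\le N}\psi_j^2(\mathbf s_i),\qquad \sum_jV_j\le\tau_mN .$$
Realize the $\varepsilon_i/\sigma$ as Brownian increments. Then $M_j$ is the terminal value of a continuous martingale with quadratic variation $V_j$. By time change, (A.1) holds with $(M_j,V_j)$ in place of $(B_T,T)$ for every triple in $\mathcal K$.

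Finally, let $p_j(\theta)=\int_{I_j}f_{l_\theta}$ and $\partial_j=\partial/\partial\theta_j$. The first two derivatives of $G(l_\theta)$ in $\theta_j$ are $O(n^{-d})$. Hence, uniformly as $n\to\infty$ and $\omega\to0$,
$$n^dG(l_0)\,(p_j,\ \partial_jp_j,\ \partial_j^2p_j)=\Big(g,\ g'\!\int\psi,\ g''\!\int\psi^2\Big)+o(1), \tag{A.7}$$
where $g,g',g''$ are evaluated at the value of $l_0$ at the center of $I_j$.

**Proof of Theorem 1: lower bound.** Take $n=\lceil(Lm)^{1/d}\rceil$ for a large constant $L$, and $\omega=c_0n^{-\beta}$. Fix $\eta>0$. By Lemma A.1 and compactness, we can choose $(a_j,b_j,c_j)$ from a fixed finite subset of $\mathcal K$ so that
$$a_jg+b_jg'+c_jg''\ge\mathcal C(g,g',g'')-\eta$$
at the center of $I_j$. Define
$$H_j=a_j-b_j\frac{\pi'}{\pi}(\theta_j)+c_j\frac{\pi''}{\pi}(\theta_j).$$
For every fixed $\alpha\ge2$, $\|H_j\|_\alpha=O(\omega^{-2})$. Let $Y$ be the sum of $H_j$ over the cubes that contain an output point. Define $Y^{\mathrm o}$ in the same way from $m$ oracle points.

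*The sampler.* For $E\in\mathcal F$, integration by parts in $\theta_j$ and (A.1) give
$$\mathbb E(H_j\mathbb I_E)=\mathbb E\big[\mathbb I_E\{a_j+b_jM_j+c_j(M_j^2-V_j)\}\big]\le\mathbb EV_j .$$
Take $E=\{\mathbb E(H_j\mid\mathcal F)>0\}$. It follows that $Z=\sum_j\{\mathbb E(H_j\mid\mathcal F)\}_+$ satisfies $\mathbb EZ\le\tau_m\mathbb EN$.

Put $\tilde Y=Y-\mathbb E(Y\mid\mathcal F)$. The output is $\mathcal F$-measurable, so $Y\le Z+\tilde Y$. Given $\mathcal F$, the variable $\tilde Y$ is a sum of independent centered terms. The Marcinkiewicz–Zygmund and Minkowski inequalities give
$$\|\tilde Y\|_\alpha=O(\sqrt m\,\omega^{-2}). \tag{A.8}$$

*The oracle.* Given $\theta$, cube $j$ is occupied with probability $q_j=1-(1-p_j)^m$, and
$$(q_j,\ \partial_jq_j,\ \partial_j^2q_j)=m(p_j,\ \partial_jp_j,\ \partial_j^2p_j)+O(L^{-2}).$$
Integration by parts gives $\mathbb EY^{\mathrm o}=\sum_j\mathbb E(a_jq_j+b_j\partial_jq_j+c_j\partial_j^2q_j)$. Choose $\psi$ close to one in $L^1$ and $L$ large. By (A.7), $\mathbb EY^{\mathrm o}=O(m)$ and, for large $m$,
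$$\mathbb EY^{\mathrm o}\ge m\{\mathcal P_*(l_0)-2\eta/G(l_0)\}. \tag{A.9}$$

For a function $\Phi$ of independent variables, Burkholder's inequality implies
$$\|\Phi-\mathbb E\Phi\|_\alpha^2\le C_\alpha\sum_i\|\Phi-\Phi^{(i)}\|_\alpha^2,$$
where $\Phi^{(i)}$ has the $i$th variable resampled. We apply this twice.

First condition on $\theta$. Resampling one oracle point changes $Y^{\mathrm o}$ by a variable whose conditional $\alpha$th absolute moment is at most $2^\alpha\sum_jp_j|H_j|^\alpha$. Since $p_j=O(n^{-d})$, this has expectation $O(\omega^{-2\alpha})$.

Next consider $\mathbb E(Y^{\mathrm o}\mid\theta)=\sum_jq_jH_j$. Resampling $\theta_i$ changes it by at most $|H_i|+|H_i'|+Cn^{-d}\sum_j|H_j|$, where $H_i'$ is the resampled value. This has norm $O(\omega^{-2})$. Together, the two applications give
$$\|Y^{\mathrm o}\|_\alpha=O(m+\sqrt m\,\omega^{-2}). \tag{A.10}$$

*Comparison.* Given $\theta$, couple the sampler with the oracle so that their outputs differ only on an event $\mathcal E$ of probability at most $\mathrm{err}_m$. Since $Z\ge0$,
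$$Y^{\mathrm o}\le Z+\tilde Y+(Y^{\mathrm o}-\tilde Y)\mathbb I_{\mathcal E}.$$
Take expectations and use (A.8)–(A.10) with Hölder's inequality:
$$\mathcal P_*(l_0)-\frac{2\eta}{G(l_0)}\le\mathrm{cost}_m(l_0,\rho)+O\big\{\mathrm{err}_m^{1-1/\alpha}\,(1+m^{2\beta/d-1/2})\big\}.$$
The remainder vanishes if $\beta\le d/4$. It also vanishes for large $\alpha$ if $A>2\beta/d-1/2$. Let $m\to\infty$ and then $\eta\downarrow0$. □

**Proof of Theorem 2: lower bound.** Now fix $n$ and take $\omega=L/\sqrt m$. Let $\dot p_j=\partial_jp_j(0)$, and consider a cube with $\dot p_j\ne0$. Let $K_j$ count the output points in $I_j$, and let $\theta^{-j}$ be $\theta$ with its $j$th coordinate set to zero. Define
$$\hat\theta_j=\{K_j/m-p_j(\theta^{-j})\}/\dot p_j ,$$
clipped to $[-\omega,\omega]$.

Under the oracle, $m\mathbb E(\hat\theta_j-\theta_j)^2\le p_j(0)/\dot p_j^2+o(1)$. The same holds under the sampler, because $m(\hat\theta_j-\theta_j)^2\le4L^2$ and $\mathrm{err}_m\to0$.

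Integration by parts gives $\mathbb E[(\hat\theta_j-\theta_j)\{M_j+(\pi'/\pi)(\theta_j)\}]=1$. By the Cauchy–Schwarz inequality,
$$\mathbb EV_j+Cm/L^2\ge1/\mathbb E(\hat\theta_j-\theta_j)^2 . \tag{A.11}$$
Summing over the cubes,
$$\liminf_m\mathrm{cost}_m(l_0,\rho)\ge\sum_j\dot p_j^2/p_j(0)-Cn^d/L^2 .$$
Let $L\to\infty$, then $n\to\infty$, and then $\psi\to1$ in $L^1$. By (A.7), the limit is $\mathcal P_{\mathrm F}(l_0)$. □

**Proof of Proposition 2.** (i) Suppose the local cost is bounded along a subsequence. Use the preceding prior with $L=1$, choosing $n$ and $j$ so that $\dot p_j\ne0$. Let $\hat p=\int_{I_j}\hat f$.

Since $\mathrm{err}_m\to0$, the variable $\sqrt m\{K_j/m-p_j(\theta)\}$ is asymptotically centered normal with variance $p_j(0)\{1-p_j(0)\}$. Given $(\hat f,\theta)$, the count $K_j$ is binomial with parameter $\hat p$. Hence $\hat p\to p_j(0)$ in probability, and the conditional law of $\sqrt m(K_j/m-\hat p)$ converges in probability to the same normal law.

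Comparing characteristic functions shows that $\sqrt m\{\hat p-p_j(\theta)\}\to0$ in probability. Using $\hat p$ in place of $K_j/m$ in $\hat\theta_j$ therefore gives $m\mathbb E(\hat\theta_j-\theta_j)^2\to0$. By (A.11), $\mathbb EV_j/m\to\infty$, a contradiction.

(ii) Take a nonzero smooth $\psi$ with $0\le\psi\le1$, supported where $l_0$ vanishes, and let $l_1=l_0+m^{-1/2}\psi$. Consider the event that some output point lies in the support of $\psi$. Its probability tends to zero under $l_0$, and to $1-\exp(-\int\psi^2/\int l_0^2)>0$ under $l_1$.

The Kullback–Leibler divergence of the sampler's record under $l_1$ from that under $l_0$ must therefore tend to infinity. By the chain rule, this divergence is at most $\mathrm{cost}_m(l_1)/2$. □

## References

Bhattacharyya, A. (1946), "On Some Analogues of the Amount of Information and Their Use in Statistical Estimation," *Sankhyā*, 8, 1–14.

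Breiman, L. (1967), "First Exit Times From a Square Root Boundary," in *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability* (Vol. 2, Part 2), pp. 9–16.

Brown, L. D., and Low, M. G. (1996), "Asymptotic Equivalence of Nonparametric Regression and White Noise," *The Annals of Statistics*, 24, 2384–2398.

Brown, L. D., and Zhang, C.-H. (1998), "Asymptotic Nonequivalence of Nonparametric Experiments When the Smoothness Index Is 1/2," *The Annals of Statistics*, 26, 279–287.

Davis, B. (1976), "On the $L^p$ Norms of Stochastic Integrals and Other Martingales," *Duke Mathematical Journal*, 43, 697–704.

Doss, C. R., and Zhu, Q. (2026), "Active Sampling for Change-Point Detection," arXiv:2612.02773.

Dughmi, S., Hartline, J. D., Kleinberg, R., and Niazadeh, R. (2017), "Bernoulli Factories and Black-Box Reductions in Mechanism Design," in *Proceedings of the 49th ACM Symposium on Theory of Computing*, pp. 158–169.

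Gill, R. D., and Levit, B. Y. (1995), "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound," *Bernoulli*, 1, 59–79.

Huber, M. (2016), "Nearly Optimal Bernoulli Factories for Linear Functions," *Combinatorics, Probability and Computing*, 25, 577–591.

Keane, M. S., and O'Brien, G. L. (1994), "A Bernoulli Factory," *ACM Transactions on Modeling and Computer Simulation*, 4, 213–219.

Lewis, P. A. W., and Shedler, G. S. (1979), "Simulation of Nonhomogeneous Poisson Processes by Thinning," *Naval Research Logistics Quarterly*, 26, 403–413.

Liu, P., Guo, J., Wang, Z., Zhang, X., and Chen, N. (2026), "FAST: Functional Adaptive Sensing and Testing for Quickest Change Detection," arXiv:2611.22581.

Lou, M., Bresler, G., and Pananjady, A. (2024), "Computationally Efficient Reductions Between Some Statistical Models," arXiv:2402.07717.

Mendo, L. (2019), "An Asymptotically Optimal Bernoulli Factory for Certain Functions That Can Be Expressed as Power Series," *Stochastic Processes and Their Applications*, 129, 4366–4384.

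Nacu, Ş., and Peres, Y. (2005), "Fast Simulation of New Coins From Old," *The Annals of Applied Probability*, 15, 93–115.

Nussbaum, M. (1996), "Asymptotic Equivalence of Density Estimation and Gaussian White Noise," *The Annals of Statistics*, 24, 2399–2430.

Ray, K., and Schmidt-Hieber, J. (2018), "The Le Cam Distance Between Density Estimation, Poisson Processes and Gaussian White Noise," *Mathematical Statistics and Learning*, 1, 101–170.

Ren, H., Zou, C., Chen, N., and Li, R. (2022), "Large-Scale Datastreams Surveillance via Pattern-Oriented-Sampling," *Journal of the American Statistical Association*, 117, 794–808.

Shepp, L. A. (1967), "A First Passage Problem for the Wiener Process," *The Annals of Mathematical Statistics*, 38, 1912–1914.
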